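\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Vh}{V_{\rm hid}}
\newcommand{\Vr}{V_{\rm rev}}
\newcommand{\Rh}{\mathcal{R}_{\rm hid}}
\newcommand{\Rr}{\mathcal{R}_{\rm rev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Two-Way Implicit Communication:\\ Revealing the Past is Worth up to a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two controllers each know, in advance, one side of an i.i.d.\ sequence of finite-alphabet source pairs, and they signal to each other only through their actions. Cuff and Zhao showed that when just one controller has a source, revealing past source symbols does not change the best average score. We determine how far this extends. For nonnegative rewards and at least two actions per controller, revealing the past at most doubles the score, and there are games in which it raises the score from at most $1/2+\epsilon$ to $1$. It is worth nothing if the sources are independent given their common part. Every other correlation, taken in enough copies and with private coins added, supports a game in which it helps.

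The same arguments show that feedforward can lower the rates of two-way source coding for memoryless sources. If rates $(R_1,R_2)$ suffice with feedforward, then the sum rate $(\sqrt{R_1}+\sqrt{R_2})^2$ suffices without it, given unlimited interaction. This bound is asymptotically tight at every ratio $R_1/R_2$.
\end{abstract}

\section{Introduction}

Is it useful to learn a source symbol after it has stopped mattering? If the source is memoryless, an old symbol says nothing about those still to come. It might, however, change the meaning of a signal that has already been received.

Gossner, Hern\'andez, and Neyman \cite{GHN03,GHN06} solved a repeated game in which Alice knows a source sequence in advance and informs Bob through her moves. Their Bob sees each source symbol once its round is over. Cuff and Zhao \cite{CZ} found that he does not need to. For every reward function, the optimal score is governed by the condition $H(A|X,B)\ge I(X;B)$ whether or not the past is revealed.

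Among the motivations in \cite{CZ} is the game of bridge. There both partners hold private hands, the hands are correlated, and the signals run in both directions. We show that the conclusion of Cuff and Zhao fails for games with these features, and we find the exact worst-case size of the failure.

\subsection{A Puzzle with Three Inner Products}

In each round Alice is dealt three long random vectors $x_1,x_2,x_3$ over a large finite field, and Bob is dealt $y_1,y_2,y_3$. Both are told the single number $\ip{x_2}{y_2}$. Each player receives this information for all rounds before play begins. In each round they simultaneously bid one field element each, and they score a point if the bids add up to
\[
\ip{x_1}{y_1}+\ip{x_2}{y_3}+\ip{x_3}{y_2}.
\]
Along with the bid, each move has room for one vector. Thus two vectors are exchanged per round, while three inner products must be computed. If old hands stay hidden, the players cannot win much more than two thirds of the rounds.

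Now suppose that the hands are turned face up after each round. Let primes refer to the next round. Before the current round, Alice announces $u=x_1+x_2'$ and Bob announces $v=y_1+y_2'$. Then
\[
\ip{x_1}{y_1}=\ip{x_1}{v}-\ip{u}{y_2'}+\ip{x_2'}{y_2'},
\]
and each term on the right is known to one of the players. When the round ends, $x_1$ and $y_1$ are revealed, so the same announcements now disclose $x_2'$ and $y_2'$. This settles the other two inner products of the next round. After a short start-up, the players win every round.

Longer chains of this kind bring the hidden-past score down toward one half while keeping the revealed-past score at one. We also show that no game goes below one half.

\section{Related Settings and Tools}

The one-way problem has been extended to side information and noisy observation of actions \cite{LLW,LeTreust}. In source coding, revealing the past is called \emph{feedforward}. For memoryless sources it improves neither the rate-distortion function \cite{WM,MW} nor the Wyner--Ziv function \cite{MerW}. It is known to help when the source has memory or when there are several decoders \cite{Pradhan,SP}.

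Two-way source coding without feedforward was characterized by Kaspi \cite{Kaspi}, with versions for function computation \cite{MI} and coordination \cite{YGA}. Its counterpart in computer science is the theorem that amortized communication equals information cost \cite{BR}. Our examples go below these limits. We know of no earlier gain from feedforward for two terminals with a memoryless source and noise-free links, nor of an earlier sharp bound on such a gain.

Several tools are borrowed. The identity in the puzzle is Beaver's multiplication trick \cite{Beaver}. Its longer form uses the multiplicative property of Reed--Solomon codes familiar from secure computation \cite{BGW}. What we add is a way to reuse the same masked announcements in successive rounds as the masks are removed. Our general bound combines the entropy expansion of \cite{CZ} with the device of exposing a random side of each source pair \cite{Raz,BJKS}. The bound for our example is a discrepancy argument in the manner of \cite{CG,Shaltiel}.

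\section{Two Informed Controllers}

\subsection{Problem Statement}

A \emph{game} consists of a source distribution $p_0(x,y)$, action alphabets $\mathcal A$ and $\mathcal B$ with at least two letters each, and a reward $\pi(x,y,a,b)\ge0$. All alphabets are finite, and logarithms are base two unless marked. The pairs $(X_t,Y_t)$, $t=1,\dots,n$, are i.i.d.\ according to $p_0$. With a \emph{hidden past}, Alice and Bob act according to
\[
A_t=f_t(X^n,B^{t-1}),\qquad B_t=g_t(Y^n,A^{t-1}).
\]
With a \emph{revealed past}, they act according to
\[
A_t=f_t(X^n,Y^{t-1},B^{t-1}),\qquad B_t=g_t(Y^n,X^{t-1},A^{t-1}).
\]
The \emph{score} is $\frac1n\sum_t\E\,\pi(X_t,Y_t,A_t,B_t)$. Its suprema over $n$ and over strategies in the two cases are $\Vh$ and $\Vr$. Randomness, shared or private, may be used freely, since it can be fixed at its best value. When $Y$ is constant, this is the strictly causal game of \cite{CZ}, and $\Vh=\Vr$.

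Call a source \emph{separable} if $X$ and $Y$ are conditionally independent given a variable $C$ that is almost surely both a function of $X$ and a function of $Y$.

\subsection{Explicit Links -- An Alternative Statement}

Suppose instead that actions are not observed, and that before round $t$ the players exchange a finite list $M_t$ of messages. The order and alphabets of the messages are fixed in advance. In total Alice sends at most $nR_1$ bits and Bob at most $nR_2$ bits. With a revealed past, $M_t$ and the actions in round $t$ may also depend on $(X^{t-1},Y^{t-1})$.

Let $\Rh(v)$ and $\Rr(v)$ be the sets of pairs $(R_1,R_2)$ such that, for every $\epsilon>0$, some code of the respective kind has rates at most $R_i+\epsilon$ and score at least $v-\epsilon$. Let $R_{\rm sum}(v)$ be the infimum of $R_1+R_2$ over $\Rh(v)$. This is the usual two-way sum rate with no limit on the number of messages.

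\subsection{Conversations}

A \emph{conversation} about one source pair consists of finite-valued messages $U=(U_1,\dots,U_r)$ and actions $A,B$ with joint distribution
\[
p_0(x,y)\,p(u_1|x)\,p(u_2|y,u_1)\,p(u_3|x,u_1,u_2)\cdots p(a|x,u)\,p(b|y,u).
\]
Its score is $\E\,\pi$, and its costs are
\[
I_1=I(X;U|Y),\qquad I_2=I(Y;U|X).
\]
Any protocol with a public coin and independent private coins defines a conversation, with the public coin included in $U_1$. The reason is that, given the inputs, the joint probability of the private coins and any partial transcript is a factor involving Alice's input and coin times a factor involving Bob's. In particular,
\begin{equation}\label{eq:rect}
p(u|x,y)=\alpha(x,u)\beta(y,u).
\end{equation}

We use the following form of the two-way coding theorem.

\begin{lemma}[{\cite{Kaspi}; \cite[Theorem 2]{YGA}}]\label{lem:kaspi}
For every conversation there are $r$-message block codes for $(X^k,Y^k)$, with fixed message alphabets, in which Alice sends $k(I_1+o(1))$ bits and Bob sends $k(I_2+o(1))$ bits. At the end Alice computes a sequence $U_A^k$ and Bob computes $U_B^k$. As $k\to\infty$, the empirical distribution of $(X^k,Y^k,U_A^k,U_B^k)$ converges in probability to the distribution of $(X,Y,U,U)$.
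\end{lemma}

The players can then draw their actions from $p(a|x,u)$ and $p(b|y,u)$, so $(I_1,I_2)\in\Rh(\E\,\pi)$.

Our main results are the bounds in Theorems \ref{thm:score} and \ref{thm:rate}, the matching examples in Theorem \ref{thm:example}, and the classification in Theorem \ref{thm:dich}.

\section{At Most a Factor of Two}

\begin{theorem}\label{thm:score}
Every game satisfies
\[
\Vh\le\Vr\le2\Vh .
\]
If the source is separable, both values equal the supremum of $\E\,\pi$ over conversations with $I_1\le H(A|X,U)$ and $I_2\le H(B|Y,U)$.
\end{theorem}

\begin{theorem}\label{thm:rate}
If $(R_1,R_2)\in\Rr(v)$, then $\big(\frac{R_1}{\lambda},\frac{R_2}{1-\lambda}\big)\in\Rh(v)$ for every $\lambda\in(0,1)$. Consequently,
\[
R_{\rm sum}(v)\le\big(\sqrt{R_1}+\sqrt{R_2}\big)^2 .
\]
If the source is separable, then $\Rr(v)=\Rh(v)$.
\end{theorem}

\subsection{Achievability}

\begin{lemma}\label{lem:embed}
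If a conversation has $I_1<H(A|X,U)$ and $I_2<H(B|Y,U)$, then $\Vh\ge\E\,\pi$.
\end{lemma}

\begin{IEEEproof}
We run the block-Markov binning scheme of \cite{CZ} in both directions. Divide time into $J$ blocks of length $k$, and apply Lemma \ref{lem:kaspi} to each source block $i>r$. Its $j$th message is sent during block $i-r-1+j$. Then each message can be computed when it is due, and the exchange about block $i$ ends before that block starts.

Fix $\rho$ and $\delta>0$ with $I_1<\rho<\rho+\delta<H(A|X,U)$. In any block Alice sends at most one message of each index $j$. For large $k$, all of them fit into one value $w$ in a set of size $L=\lceil2^{k\rho}\rceil$.

Let $P=\prod_t p(a_t|x_t,u_{A,t})$ be her intended action distribution for the current block. In the first $r$ blocks, let $P$ be uniform. Let $\phi$ be a shared, uniformly random map from $\mathcal A^k$ to the $L$ values. Alice draws $A^k$ from $P$ conditioned on $\phi(A^k)=w$, and Bob recovers $w$ by applying $\phi$. The draw fails if that bin has no mass. Bob sends his messages in the same way. All maps and draws are independent.

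Condition on source sequences for which all the block codes, run with correctly delivered messages, give empirical distributions within $o(1)$ of the target. These sequences have probability $1-o(1)$, and they determine every $w$ and $P$. By the law of large numbers, $P$ gives mass $1-o(1)$ to sequences of probability at most $2^{-k(\rho+\delta)}$. Bounding the variance of this part of the mass in each bin gives
\[
\E_\phi\sum_{w'}\Big|P(\phi^{-1}(w'))-\frac1L\Big|\le o(1)+\sqrt{L\,2^{-k(\rho+\delta)}}=o(1).
\]
Averaged over $\phi$, the outcome of Alice's draw has the same law for every $w$, and hence also for uniform $w$. If $w$ were instead distributed as $P(\phi^{-1}(\cdot))$, the draw would never fail and would have law exactly $P$. So the draw fails with probability $o(1)$, and its law is within $o(1)$ of $P$ in total variation.

Thus all messages arrive with probability $1-o(1)$, and the actions are within $o(1)$ of independent draws from the intended distributions. The score is at least $(1-r/J)\E\,\pi-o(1)$. Let $k\to\infty$ and then $J\to\infty$.
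\end{IEEEproof}

\subsection{Converse}

The usual two-way converse conditions on the past of one source and the future of the other, and it applies the chain rule in opposite directions to the two players. With a revealed past, we must expand forward in time for both. We therefore divide the future between the players at random.

\begin{lemma}\label{lem:split}
For every revealed-past strategy and every $\lambda\in(0,1)$, there is a conversation with the same score and with
\[
\lambda I_1\le H(A|X,U),\qquad(1-\lambda)I_2\le H(B|Y,U).
\]
For a code with explicit links, the same holds with right sides $R_1$ and $R_2$. For a separable source, both $\lambda$ and $1-\lambda$ may be replaced by $1$.
\end{lemma}

\begin{IEEEproof}
Using independent coins, let $Z_t=(0,Y_t)$ with probability $\lambda$ and $Z_t=(1,X_t)$ otherwise. Given $Z_t$, the symbols $X_t$ and $Y_t$ are independent. Put
\[
G_t=(X^{t-1},Y^{t-1},A^{t-1},B^{t-1}),\qquad W_t=(G_t,Z_{t+1}^n).
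\]
Then $W_t$, with actions $A_t$ and $B_t$, is a conversation about $(X_t,Y_t)$. Indeed, take $(X^{t-1},Y^{t-1},Z_{t+1}^n)$ as the public coin. Given this coin, Alice samples $X_{t+1}^n$ privately and Bob samples $Y_{t+1}^n$ privately. They replay the first $t-1$ rounds, announcing their actions, and then compute $A_t$ and $B_t$.

Let $\Omega=(Y^n,Z^n)$. We have
\begin{align*}
n\lambda H(X|Y)&=H(X^n|\Omega)\\
&\overset{(a)}{=}\sum_t H(X_t,A_t|G_t,\Omega)\\
&\overset{(b)}{\le}\sum_t\big[H(X_t|W_t,Y_t,Z_t)+H(A_t|X_t,W_t)\big]\\
&\overset{(c)}{=}\sum_t\big[\lambda H(X_t|W_t,Y_t)+H(A_t|X_t,W_t)\big].
\end{align*}
Step (a) is the chain rule, using that all actions are functions of $(X^n,Y^n)$ and that $(Y_t,B_t)$ is a function of $(G_t,\Omega)$. Step (b) drops conditioning. Step (c) holds because the coin in $Z_t$ is independent of $(X_t,Y_t,W_t)$. Rearranging,
\[
\lambda\sum_tI(X_t;W_t|Y_t)\le\sum_tH(A_t|X_t,W_t).
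\]
Conditioning on $(X^n,Z^n)$ instead gives Bob's inequality, with factor $1-\lambda$ and the same $W_t$. Now take $U=(Q,W_Q)$ with $Q$ uniform on $\{1,\dots,n\}$.

With explicit links, use $G_t=(X^{t-1},Y^{t-1},M^t)$ and replay the messages. Step (a) becomes
\[
H(X^n|\Omega)=\sum_tH(M_t|X^{t-1},M^{t-1},\Omega)+\sum_tH(X_t|G_t,\Omega).
\]
Each message of Bob is determined by the conditioning and the earlier messages, so the first sum is at most $nR_1$. The second sum is bounded as before.

For a separable source, take $Z_t=C_t$. This is a function of either source symbol, so both calculations hold with factor $1$.
\end{IEEEproof}

To prove Theorem \ref{thm:score}, apply Lemma \ref{lem:split} with $\lambda=1/2$ to a strategy of score $v$. Modify the resulting conversation with a public coin. With probability $\theta<1/2$ the players hold it, and otherwise they stay silent and act uniformly. Since $H(A|X,U)\le\log|\mathcal A|$ and $\log|\mathcal A|>0$,
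\[
\theta I_1\le2\theta H(A|X,U)<\theta H(A|X,U)+(1-\theta)\log|\mathcal A|,
\]
and likewise for Bob. Lemma \ref{lem:embed} and $\pi\ge0$ give $\Vh\ge\theta v$. Let $\theta\uparrow1/2$. If $I_1\le H(A|X,U)$ and $I_2\le H(B|Y,U)$, the same argument works for every $\theta<1$, which proves the separable case.

Theorem \ref{thm:rate} follows from Lemmas \ref{lem:split} and \ref{lem:kaspi}, since $\inf_\lambda\big[\frac{R_1}\lambda+\frac{R_2}{1-\lambda}\big]=(\sqrt{R_1}+\sqrt{R_2})^2$.

\section{Games that Approach the Factor of Two}

The loss from the random division cannot be avoided. Write $\Delta_j=j(j+1)/2$.

\begin{theorem}\label{thm:example}
Let $m_1,m_2,d$ be positive integers, let $m=m_1+m_2$, and let $q\ge m$ be prime. There is a game with rewards in $\{0,1\}$ for which
\[
\Vr=1,\qquad\Vh\le\frac{\Delta_{m_1}+\Delta_{m_2}}{\Delta_m}+\frac2d+\log_q3 .
\]
With explicit links, the pair $R_i=d\,\Delta_{m_i}\log q$ lies in $\Rr(1)$, while
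\[
R_{\rm sum}(1)\ge\Big(1-\frac2d-\log_q3\Big)\,d\,\Delta_m\log q .
\]
\end{theorem}

The game is as follows. Let $\F$ be the field of order $q$. Draw two independent, uniformly random triangular arrays of vectors in $\F^d$,
\[
x=(x_{\ell,i}),\qquad y=(y_{\ell,i}),\qquad0\le i\le\ell<m .
\]
We call $\ell$ the \emph{level}. Each array consists of $D=d\Delta_m$ field elements. For $0\le j\le\ell<m$, define
\[
c_{\ell,j}(x,y)=\sum_{i=0}^j\ip{x_{\ell,i}}{y_{\ell,j-i}} .
\]
The \emph{hint} $h=(c_{\ell,j})_{j<\ell}$ consists of $\kappa=\Delta_{m-1}$ field elements. The \emph{target} is $\tau=\sum_\ell c_{\ell,\ell}$. The source symbols are $X=(x,h)$ and $Y=(y,h)$, each in the alphabet $\F^D\times\F^\kappa$.

Alice's action is a bid in $\F$ together with $\Delta_{m_1}$ vectors in $\F^d$. Bob's is a bid together with $\Delta_{m_2}$ vectors. The reward is $1$ exactly when the bids add up to $\tau$. The puzzle in the introduction is the case $m_1=m_2=1$.

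\subsection{Achievability}

We need the duality of Reed--Solomon codes in the following form, with the convention $0^0=1$.

\begin{lemma}\label{lem:rs}
Let $\Gamma\subseteq\F$ be nonempty, let $w_\ell=\prod_{\ell'\in\Gamma\setminus\{\ell\}}(\ell-\ell')$, and let $e_1,e_2$ be integers with $e_1+e_2=|\Gamma|$. Suppose that $\xi,\eta\in\F^\Gamma$ satisfy $\sum_\ell\ell^e\xi_\ell=0$ for $0\le e<e_1$ and $\sum_\ell\ell^e\eta_\ell=0$ for $0\le e<e_2$. Then $\sum_\ell w_\ell\xi_\ell\eta_\ell=0$.
\end{lemma}

\begin{IEEEproof}
If $e_1\ge|\Gamma|$ or $e_2\ge|\Gamma|$, then $\xi=0$ or $\eta=0$, because a Vandermonde matrix is invertible. So assume $0<e_1,e_2<|\Gamma|$. For a polynomial $P$ of degree at most $|\Gamma|-2$, the top coefficient in Lagrange's formula gives $\sum_\ell P(\ell)/w_\ell=0$. Hence the vectors $(P(\ell)/w_\ell)_\ell$ with $\deg P<e_2$ satisfy the $e_1$ independent equations imposed on $\xi$. They form a space of dimension $e_2=|\Gamma|-e_1$, so $\xi$ is one of them. Therefore $\sum_\ell w_\ell\xi_\ell\eta_\ell=\sum_\ell P(\ell)\eta_\ell=0$.
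\end{IEEEproof}

Form \emph{diagonal} $s$ by taking level $\ell$ from round $s+\ell$, for $\ell=0,\dots,m-1$. Arrays after round $n$ are taken to be zero. For the moment, let $x$ and $y$ denote the arrays of one diagonal. In round $s-1$, Alice announces the $\Delta_{m_1}$ vectors
\[
\sum_{\ell=i}^{m-1}\ell^e\,x_{\ell,i},\qquad i,e\ge0,\quad i+e<m_1 .
\]
Bob announces the corresponding sums for $y$, with $i+e<m_2$.

Consider round $s+j$, where $0\le j<m$, and let $\Gamma=\{j,\dots,m-1\}$. The levels below $j$ of this diagonal have been revealed and can be subtracted. So both players know
\[
\sum_{\ell\in\Gamma}\ell^e\,x_{\ell,i},\qquad0\le i\le j,\quad0\le e<m_1-i .
\]
Let $(\bar x_{\ell,i})_{i\le j\le\ell}$ be the lexicographically first array with these same sums. Define $\bar y$ likewise from Bob's sums. Both players know $\bar x$ and $\bar y$.

For each $i\le j$, apply Lemma \ref{lem:rs} to each of the $d$ coordinates of
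\[
\xi_\ell=x_{\ell,i}-\bar x_{\ell,i},\qquad\eta_\ell=y_{\ell,j-i}-\bar y_{\ell,j-i}.
\]
Here $e_1=m_1-i$ and $e_2=m_2-(j-i)$, whose sum is $m-j=|\Gamma|$. Summing over coordinates and over $i$ shows that the bilinear form $\Phi=\sum_{\ell\in\Gamma}w_\ell c_{\ell,j}$ vanishes at $(x-\bar x,y-\bar y)$. Equivalently,
\[
w_j\,c_{j,j}(x,y)=\Phi(x,\bar y)+\Phi(\bar x,y-\bar y)-\sum_{\ell>j}w_\ell\,c_{\ell,j}(x,y).
\]
Alice knows the first term and Bob knows the second. The last sum consists of hints from later rounds, which both know. Since $w_j\ne0$, the players can compute two numbers, one each, that add up to the term $c_{j,j}$ of round $s+j$.

In round $t>m$ they do this for $j=0,\dots,m-1$, using diagonal $t-j$, and each bids the sum of his or her numbers. The bids add up to $\tau$. All rounds after the first $m$ are won, so $\Vr=1$. Sending the announcements over explicit links gives the stated pair in $\Rr(1)$.

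\subsection{Converse}

\begin{lemma}\label{lem:disc}
Consider a deterministic hidden-past scheme for this game, implicit or explicit, whose complete record of communication has an alphabet of size at most $q^{nR}$. Its score is at most $(R+2\kappa)/D+\log_q3$.
\end{lemma}

\begin{IEEEproof}
Let $\chi$ be a nontrivial additive character of $\F$. If $\Psi$ is a bilinear form of rank $\rho$ and $x,y$ are independent and uniform, then Cauchy--Schwarz and Parseval's identity give Lindsey's inequality,
\begin{equation}\label{eq:lindsey}
\big|\E\,f(x)g(y)\chi(\Psi(x,y))\big|\le q^{-\rho/2}\sqrt{\E|f|^2\,\E|g|^2}.
\end{equation}

In one round, a nonzero multiple of $\tau$ plus any linear combination of the hints is a form of full rank $D$. Indeed, its matrix is block diagonal over levels. Within level $\ell$, the $(i,i')$ block is zero for $i+i'>\ell$ and is a nonzero multiple of the identity for $i+i'=\ell$.

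Let $\hat\tau_t$ be the sum of the bids in round $t$. For $\sigma\in\F^n$ with $|\sigma|$ nonzero entries, put
\[
b(\sigma)=\E\,\chi\Big(\sum_t\sigma_t(\tau_t-\hat\tau_t)\Big).
\]
Fix $h^n\in\F^{n\kappa}$, and run the scheme on $(x^n,h^n)$ and $(y^n,h^n)$ whether or not $h^n$ is the true hint sequence. Because the past is hidden, the record of communication partitions the pairs $(x^n,y^n)$ into at most $q^{nR}$ product sets. On each set, Alice's bids depend only on $x^n$ and Bob's only on $y^n$.

The indicator that $h^n$ is the true hint sequence is the average of $\chi\big(\theta\cdot(h^n(x^n,y^n)-h^n)\big)$ over $\theta\in\F^{n\kappa}$. For every $\theta$, the form $\sum_t\sigma_t\tau_t+\theta\cdot h^n(x^n,y^n)$ has rank at least $|\sigma|D$. By \eqref{eq:lindsey}, a product set of uniform measure $\mu$ therefore contributes at most $q^{-|\sigma|D/2}\sqrt\mu$ to $|b(\sigma)|$. The numbers $\sqrt\mu$ add up to at most $q^{nR/2}$, and there are $q^{n\kappa}$ choices of $h^n$. With $s_0=n(R+2\kappa)/D$, we obtain
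\[
|b(\sigma)|\le\min\big\{1,\,q^{(s_0-|\sigma|)D/2}\big\}\le q^{s_0-|\sigma|},
\]
where the last step uses $D\ge2$.

For any set $\mathcal I$ of rounds, it follows that
\[
\mathbf P(\text{all rounds in $\mathcal I$ are won})=q^{-|\mathcal I|}\sum_{\sigma\in\F^{\mathcal I}}b(\sigma)\le q^{s_0}(2/q)^{|\mathcal I|}.
\]
If $N_{\rm win}$ is the number of rounds won, then
\[
\E\,q^{N_{\rm win}}=\sum_{\mathcal I}(q-1)^{|\mathcal I|}\,\mathbf P(\text{all rounds in $\mathcal I$ are won})\le3^nq^{s_0}.
\]
Jensen's inequality gives $\E N_{\rm win}\le s_0+n\log_q3$.
\end{IEEEproof}

In the implicit game the record is $(A^n,B^n)$, so $R=2+d(\Delta_{m_1}+\Delta_{m_2})$. With explicit links, $R$ is the sum rate divided by $\log q$. Since $2+2\kappa\le2D/d$, both bounds of Theorem \ref{thm:example} follow.

\begin{corollary}
For every $\epsilon>0$ there is a game with $\Vr=1$ and $\Vh\le\frac12+\epsilon$. For all $\gamma,\epsilon>0$ there are a game and a pair $(R_1,R_2)\in\Rr(1)$ with $|R_1/R_2-\gamma|<\epsilon$ and
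\[
R_{\rm sum}(1)\ge(1-\epsilon)\big(\sqrt{R_1}+\sqrt{R_2}\big)^2 .
\]
\end{corollary}

\begin{IEEEproof}
For $m_1=m_2=k$ we have $2\Delta_k/\Delta_{2k}=(k+1)/(2k+1)$. In general, $\sqrt{2\Delta_j}\le j+\frac12$ gives
\[
\Delta_m\ge\frac m{m+1}\Big(\sqrt{\Delta_{m_1}}+\sqrt{\Delta_{m_2}}\Big)^2 .
\]
Let $m_1,m_2,d,q$ grow, with $m_1/m_2\to\sqrt\gamma$ for the second claim.
\end{IEEEproof}

{\em Remark:} The winning strategy looks only $m$ rounds ahead. Also, $I(X;Y)\le2\kappa\log q\le\frac2dH(X)$. So a vanishing fraction of shared information is enough to approach the full factor of two.

\section{Other Correlations}

Say that a source is \emph{built from} a pair $(S,T)$ if $X=(S^N,X')$ and $Y=(T^N,Y')$ for some $N$. Here $(S^N,T^N)$ consists of i.i.d.\ copies of $(S,T)$, and $X'$ and $Y'$ are independent of these copies and of each other.

\begin{theorem}\label{thm:dich}
For a finite pair $(S,T)$, the following are equivalent.
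\begin{enumerate}
\item $(S,T)$ is separable.
\item $\Vh=\Vr$ in every game whose source is built from $(S,T)$.
\item $\Rh(v)=\Rr(v)$ for all $v$ in every such game.
\end{enumerate}
\end{theorem}

A source built from a separable pair is separable, so the first statement implies the others by Theorems \ref{thm:score} and \ref{thm:rate}. For the reverse implications, we use the fact that every other pair is complete for secure computation by honest-but-curious parties (\cite{MPR}, extending \cite{Kilian}):

\begin{quote}
If $(S,T)$ is not separable, then for every finite function $\varphi(x',y')$ and every $\epsilon>0$ there is a protocol, using finitely many copies of $(S,T)$ and private coins, that computes $\varphi$ with error probability at most $\epsilon$. Each player's view is within $\epsilon$ in total variation of a distribution that depends only on that player's input and the value of $\varphi$.
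\end{quote}

Apply this to the inner product of independent uniform $X',Y'\in\F_2^d$, with $d=100$. From now on, write $(S,T)$ for the whole block of copies used, and set $X=(S,X')$ and $Y=(T,Y')$. The inner product reveals at most one bit. The conditional entropies of $X'$ and $Y'$ are continuous in total variation, uniformly in the conditioning alphabet. So for small $\epsilon$ we get a conversation $U$ after which Bob guesses $\ip{X'}{Y'}$ correctly with probability at least $0.9$, and
\begin{equation}\label{eq:secure}
I(X';U|Y)\le2,\qquad I(Y';U|X)\le2 .
\end{equation}

Each round of the game uses $K$ independent copies of $(X,Y)$. For each copy, Alice guesses $T$, and Bob guesses both $S$ and $\ip{X'}{Y'}$. Alice's action also contains $\lfloor K(H(S|T)+3)\rfloor$ free bits, and Bob's contains $\lfloor K(H(T|S)+3)\rfloor$. With explicit links, these numbers are the link rates. The reward is the average over the copies of
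\[
\Lambda\,\mathbf 1\{\text{$S$ and $T$ are both guessed correctly}\}+\mathbf 1\{\text{the inner product is guessed correctly}\}.
\]
Choose $\Lambda$ so large that, for every error probability up to $1/(4\Lambda)$, the bound in Fano's inequality is at most one bit for the alphabets of $S$ and $T$. This choice does not depend on $K$.

\subsection{Achievability}

Pair the $K$ copies of $(X',Y')$ from round $t$ with the $K$ copies of $(S,T)$ from round $t+1$. Apply the code of Lemma \ref{lem:kaspi} for $U$ to this block, sending its $r$ messages in rounds $t-r,\dots,t-1$. In round $t$, Bob then guesses an expected fraction of at least $0.9-o(1)$ of the inner products, as $K\to\infty$.

In round $t$, Alice also sends a random hash of her $K$ copies of $S$ from round $t+1$, of length $\lceil K(H(S|X',Y,U)+\frac12)\rceil$. Once round $t$ is revealed, Bob holds the sequences $X'$, $Y$, and $U_B$ of this block. At most $2^{K(H(S|X',Y,U)+o(1))}$ sequences are jointly typical with these, and with high probability Alice's is among them. So the hash identifies it with probability $1-o(1)$, in time for round $t+1$. Alice learns $T$ in the same way. By the chain rule and \eqref{eq:secure},
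\[
I(X;U|Y)+H(S|X',Y,U)=I(X';U|Y)+H(S|T)\le H(S|T)+2 .
\]
So Alice's messages fit in her free bits, and likewise Bob's. For large $K$ and $n$, the score exceeds $\Lambda+0.8$.

\subsection{Converse}

Suppose that a hidden-past scheme scores at least $\Lambda+3/4$. On average over the copies, the guesses of $S$ and $T$ are then wrong with probability at most $1/(4\Lambda)$, and the inner product is right with probability $p\ge3/4$.

Number the $n'=nK$ copies consecutively, and let $M$ be the complete record of communication. As in \cite{Kaspi,BR}, take $Q$ uniform on $\{1,\dots,n'\}$ and put $W=(Q,M,X^{Q-1},Y_{Q+1}^{n'})$. This is a conversation about copy $Q$, since Alice can sample $X_{Q+1}^{n'}$ privately and Bob can sample $Y^{Q-1}$. Alice's cost satisfies
\[
I_1\le\frac1{n'}\sum_jI(X_j;M|X^{j-1},Y^{n'})\le\frac1{n'}H(M|Y^{n'})\le H(S|T)+4 .
\]
The last step counts her free bits and, by Fano's inequality, at most one bit per copy for her guesses of $T$. Bob's actions also contain the inner-product guess, so $I_2\le H(T|S)+5$.

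Now $I_1=I(S;W|Y)+I(X';W|S,Y)$, and Fano's inequality gives $I(S;W|Y)\ge H(S|T)-1$. By \eqref{eq:rect}, $X'$ and $Y'$ are independent given $(S,T,W)$. Call their conditional laws $\mu$ and $\nu$. Then
\[
\E\log\big(2^d\mu(X')\big)=I(X';W|S,Y)\le5,
\]
and in the same way $\E\log(2^d\nu(Y'))\le6$. The negative part of each logarithm has expectation less than one. By Markov's inequality, the probability that $\mu(X')$ or $\nu(Y')$ exceeds $2^{-2d/3}$ is at most $3(6+7)/d$.

Let $\mu'$ and $\nu'$ be the restrictions of $\mu$ and $\nu$ to points of mass at most $2^{-2d/3}$. Given $(S,T,W)$, Bob's guess depends only on $Y'$ and his private coin. By \eqref{eq:lindsey}, these points contribute at most $2^{d/2}\|\mu'\|_2\|\nu'\|_2\le2^{-d/6}$ to the bias of his guess. Hence
\[
2p-1\le39/d+2^{-d/6}<1/2,
\]
a contradiction. This proves Theorem \ref{thm:dich} for both implicit and explicit communication.

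\section{Further Extensions}

The factor of two does not depend on prompt revelation. Suppose that in round $t$ the players see the sources only through round $t-k$, for a fixed $k\ge1$. The upper bounds in Theorems \ref{thm:score} and \ref{thm:rate} still apply. Theorem \ref{thm:example} also still holds, by taking level $\ell$ of diagonal $s$ from round $s+k\ell$.

We have not found a formula for $\Vh$, $\Vr$, or $\Rr(v)$ for a general nonseparable source. Our examples also use large alphabets, and we do not know whether revealing the past can help when each player holds a single bit per round.

\end{document}
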